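# Error Estimates Without the Slater Condition for a Quadratic $C^0$ Interior Penalty Method in State Constrained Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the quadratic $C^0$ interior penalty method of Brenner, Sung and Zhang for an elliptic optimal control problem on a convex polygon, allowing the pointwise bounds on the state to touch each other and the boundary values. For a semiconvex lower bound and a semiconcave upper bound, the method converges whenever the problem is feasible. The known energy error $O(h^\tau)$ persists for the constraint $0\le y\le\psi_2$ with $\psi_2>0$ on $\bar\Omega$. Here $\tau\in(0,1]$ depends on the angles for quasi-uniform meshes, and $\tau=1$ for meshes graded at the corners. For bounds in $W^4_\infty$ with Slater margin $\delta\ge0$, the error is $O(h^\tau+h(\delta+h^2)^{-1/4})$ uniformly in $\delta$, and an example on a square shows that this is sharp. For such bounds we also construct a priori meshes with $N$ triangles on which the error is $O(N^{-1/2}\ln N)$, even if $\delta=0$. The $L_2$ error of the control obeys the same upper bounds.

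**Key words.** Elliptic optimal control, pointwise state constraints, Slater condition, fourth order variational inequality, $C^0$ interior penalty method, graded meshes

**AMS subject classifications.** 65K15, 65N30, 49M25

## 1. Introduction

Throughout, $\Omega\subset\mathbb R^2$ is a bounded convex polygon. Given $y_d\in L_2(\Omega)$, $\gamma\ge0$ and $\beta>0$, we minimize
$$\frac\gamma2\int_\Omega(y-y_d)^2dx+\frac\beta2\int_\Omega u^2dx\tag{1.1}$$
over the pairs $(y,u)\in H^1_0(\Omega)\times L_2(\Omega)$ such that
$$-\Delta y=u\quad\text{and}\quad\psi_1\le y\le\psi_2\quad\text{in }\Omega.\tag{1.2}$$
We assume that $\psi_1,\psi_2\in C(\bar\Omega)$ satisfy
$$\psi_1\le\psi_2\ \text{ in }\Omega,\qquad\psi_1\le0\le\psi_2\ \text{ on }\partial\Omega,\tag{1.3}$$
and that, for some $M\ge0$,
$$\psi_1+\tfrac M2|x|^2\ \text{ and }\ -\psi_2+\tfrac M2|x|^2\ \text{ are convex.}\tag{1.4}$$
Condition (1.3) is necessary for feasibility. Condition (1.4) holds for bounds in $W^2_\infty(\Omega)$, and it also admits kinks.

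The states belong to $V=H^2(\Omega)\cap H^1_0(\Omega)$, where $\int_\Omega\Delta v\,\Delta w\,dx=\int_\Omega D^2v:D^2w\,dx$. Hence, as in [7], the optimal control is $\bar u=-\Delta\bar y$, where $\bar y$ solves the obstacle problem
$$\bar y=\operatorname*{argmin}_{y\in K}\mathcal J(y),\qquad K=\{v\in V:\psi_1\le v\le\psi_2\}.\tag{1.5}$$
Here $\mathcal J(y)=\frac12\mathcal A(y,y)-(f,y)$, $f=\gamma y_d$, and
$$\mathcal A(v,w)=\int_\Omega(\beta\,D^2v:D^2w+\gamma vw)\,dx .$$
We allow any $f\in L_2(\Omega)$, so simply supported plates are included. We will see in Sect. 3 that $K\neq\emptyset$.

The separation of the constraints is measured by
$$\delta_b=\min_{\partial\Omega}\min(-\psi_1,\psi_2),\qquad\delta=\min\Big(\delta_b,\ \tfrac12\min_{\bar\Omega}(\psi_2-\psi_1)\Big).\tag{1.6}$$
The Slater condition holds exactly when $\delta>0$. Under this condition, and for bounds in $C^2(\Omega)\cap C(\bar\Omega)$, Brenner, Sung and Zhang [7, Theorem 5.1] proved that their quadratic $C^0$ interior penalty method has energy error $O(h^\tau)$. The exponent $\tau$ is the index of elliptic regularity $\alpha$ on quasi-uniform meshes and is $1$ on graded meshes.

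A simpler analysis based on the Lagrange multiplier was given in [6] (see also the survey [3]). Three dimensional and nonconvex domains were treated in [5] and [4]. Piecewise linear methods were analyzed in [10, 14, 18], with control error $O(h|\ln h|)$ in [10]. All of these results require a Slater condition. It fails already for the constraint $y\ge0$, and the constants in the estimates are not controlled as $\delta\to0$.

The difficulty is that for $\delta=0$ the multiplier need not be a measure and $\bar y$ need not belong to $H^3_{\rm loc}(\Omega)$. Caffarelli, Friedman and Torelli [9] showed that a plate between two obstacles is $C^{1,1}$ but in general not $C^2$. The closest results without a Slater point are those of Christof and Wachsmuth [12, Corollary 5.5] and Christof and Vexler [11]. The first gives multipliers and regularity for an elliptic problem with one subharmonic bound. The second gives error estimates for a parabolic problem under a compatibility condition on the bound. We know of no error estimate for (1.1)–(1.2) that covers touching bounds or is uniform in $\delta$.

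Our aim is to remove the Slater condition from [7, Theorem 5.1] without changing the method. Let $\Lambda(t)$ be the amount by which the minimum of $\mathcal J$ drops when both bounds are relaxed by $t$. We prove the following.

- Under (1.3)–(1.4) alone, the energy error is $O(h^\tau+\Lambda(h^2)^{1/2})$ and tends to zero. It is $O(h^\tau)$ if $\delta>0$, and also in two classes of problems that allow $\delta=0$. One of them contains the constraint $0\le y\le\psi_2$ with $\psi_2>0$ on $\bar\Omega$ (Theorem 5.1).
- If $\psi_1,\psi_2\in W^4_\infty(\Omega)$, the error is $O(h^\tau+h(\delta+h^2)^{-1/4})$ uniformly in $\delta\ge0$ (Theorem 5.2). On a square with uniform meshes this is sharp in both $h$ and $\delta$ (Proposition 6.1).
- If $\psi_1,\psi_2\in W^4_\infty(\Omega)$, there are meshes with $N$ triangles, built from $\Omega$ and $\psi_2-\psi_1$ alone, on which the error is $O(N^{-1/2}\ln N)$ uniformly in $\delta\ge0$ (Theorem 5.3). Up to the logarithm, this is the rate obtained in [7] on graded meshes.

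Nothing is assumed about the active set. We compare the discrete solution with the solution of a relaxed problem, whose multiplier is a measure, and estimate that measure on discs adapted to the gap $\psi_2-\psi_1$.

Several ingredients come from earlier work. The splitting of the multiplier term by linear interpolation is from [3, 6]. Bounding the control by potential theory goes back to [8, 10, 16]. The choice of discs is modeled on the decomposition of nonnegative functions by Fefferman and Phong [15].

Section 2 describes the method and Sect. 3 the relaxed problem. Section 4 contains the estimates for smooth bounds, and Sect. 5 the convergence analysis. The example is in Sect. 6, and Sect. 7 lists some open questions. Two auxiliary results are proved in the appendices.

We write $A\lesssim B$ for $A\le CB$, and $A\approx B$ if also $B\lesssim A$. Unless stated otherwise, constants depend only on $\Omega$, $\beta$, $\gamma$, the penalty parameter, the constants in the mesh conditions, and upper bounds for $M$, $\|f\|_{L_2}$ and $\|\psi_i\|_{L_\infty}$. When $\psi_i\in W^4_\infty(\Omega)$ is assumed, they also depend on a bound for that norm. They do not depend on $h$, $t$ or $\delta$.

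## 2. A Quadratic $C^0$ Interior Penalty Method

### 2.1. Triangulation

Let $0<h\le\frac12$, and let $\mathcal T_h$ be a conforming triangulation of $\Omega$ by closed triangles that satisfies a minimum angle condition. A triangle $T$ has diameter $h_T$ and center $c_T$. The set of interior edges is $\mathcal E_h^i$. We put $d(x)=\operatorname{dist}(x,\partial\Omega)$.

Let $\omega_\ell$ be the angle at the corner $p_\ell$ of $\Omega$. Take $\alpha_\ell=1$ if $\omega_\ell\le\pi/2$, and fix $\alpha_\ell\in(0,\pi/\omega_\ell-1)$ otherwise. Put $\alpha=\min_\ell\alpha_\ell$ and $\Phi(x)=\prod_\ell|x-p_\ell|^{1-\alpha_\ell}$. We always assume that one of the following holds for all $T\in\mathcal T_h$:
$$h_T\lesssim h,\qquad\text{in which case }\tau=\alpha;\tag{2.1}$$
$$h_T\lesssim h\,\Phi(c_T),\qquad\text{in which case }\tau=1.\tag{2.2}$$
These conditions cover the quasi-uniform and the graded meshes of [7].

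A third type of mesh takes the gap into account. For $0<t\le1$ put
$$g=\psi_2-\psi_1,\qquad g_t=g+2t.$$
For $x\in\Omega$, let $\rho_t(x)$ be the largest $r$ such that the open disc $B=B(x,r)$ lies in $\Omega$ and
$$\max\big(r^4,\ \tfrac12\sup\nolimits_Bg_t\big)\le\inf\nolimits_Bg_t .$$
These conditions are inherited by smaller discs, so $\rho_t$ is 1-Lipschitz. Moreover $0<\rho_t\le\min(d,g_t^{1/4})$. Define
$$m_t=\min(g_t\rho_t^{-4},\ \rho_t^{-2})\gtrsim1.\tag{2.3}$$
On $B(x,\rho_t(x)/2)$, each of $d,g_t,\rho_t,m_t$ is comparable to its value at $x$.

We call $\mathcal T_h$ *gap graded* if it satisfies (2.2) and
$$h_T\le\min_T\mathfrak h\quad\forall T\in\mathcal T_h,\qquad\text{where }\ \mathfrak h=h^2+h\,m_t^{-1/4},\quad t=h^4.\tag{2.4}$$
The function $\mathfrak h$ extends continuously to $\partial\Omega$ with the value $h^2$.

### 2.2. Jumps and Averages

Suppose $e\in\mathcal E_h^i$ separates $T_-$ and $T_+$, and its unit normal $n$ points into $T_+$. With $v_\pm=v|_{T_\pm}$ we write
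$$[\![\partial_nv]\!]=\partial_nv_+-\partial_nv_-,\qquad\{\!\{\partial_n^2v\}\!\}=\tfrac12(\partial_n^2v_++\partial_n^2v_-).$$

### 2.3. The Discrete Obstacle Problem

Let $V_h\subset H^1_0(\Omega)$ be the quadratic Lagrange space. Define $\mathcal A_h(v,w)=\beta a_h(v,w)+\gamma(v,w)$, where
$$\begin{aligned}a_h(v,w)={}&\sum_T\int_TD^2v:D^2w\,dx\\&+\sum_{e\in\mathcal E_h^i}\int_e\Big(\{\!\{\partial_n^2v\}\!\}[\![\partial_nw]\!]+\{\!\{\partial_n^2w\}\!\}[\![\partial_nv]\!]+\frac\sigma{|e|}[\![\partial_nv]\!][\![\partial_nw]\!]\Big)ds.\end{aligned}$$
The energy norm is given by
$$\|v\|_h^2=\beta\Big(\sum_T|v|_{H^2(T)}^2+\sum_{e\in\mathcal E_h^i}|e|^{-1}\|[\![\partial_nv]\!]\|_{L_2(e)}^2\Big)+\gamma\|v\|_{L_2(\Omega)}^2 .$$
We fix $\sigma$ so large that $\mathcal A_h$ is bounded and coercive on $V_h$ in this norm [7, (2.14)–(2.15)].

Let $K_h$ be the set of $v\in V_h$ with $\psi_1\le v\le\psi_2$ at all vertices. The discrete solution $\bar y_h\in K_h$ is determined by
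$$\mathcal A_h(\bar y_h,v-\bar y_h)\ge(f,v-\bar y_h)\qquad\forall v\in K_h.\tag{2.5}$$

Let $\Pi_h$ and $I_h$ be the quadratic and linear nodal interpolation operators. Then $\Pi_hK\subset K_h$, and scaling gives
$$\|\Pi_hv\|_h\lesssim\|v\|_{H^2(\Omega)}\qquad\forall v\in V.\tag{2.6}$$
The space $W^1_1(T)$ embeds in $L_2(T)$ and has traces in $L_1(\partial T)$. Hence the Bramble–Hilbert lemma gives, for $\zeta\in W^3_1(T)$ and $E=\zeta-\Pi_h\zeta$,
$$h_T^{-2}\|E\|_{L_2(T)}+|E|_{H^2(T)}+h_T^{-1/2}\|\nabla E\|_{L_2(\partial T)}+\|D^2E\|_{L_1(\partial T)}\lesssim|\zeta|_{W^3_1(T)}.\tag{2.7}$$

## 3. A Relaxed Obstacle Problem

For $0<t\le1$, let $y_t$ minimize $\mathcal J$ over
$$K_t=\{v\in V:\psi_1-t\le v\le\psi_2+t\}.$$
This set is nonempty, because $\max(\psi_1,\min(0,\psi_2))$ vanishes on $\partial\Omega$ and is therefore a uniform limit of functions in $C_c^\infty(\Omega)$. Put
$$u_t=-\Delta y_t,\qquad F_t=(f-\gamma y_t)/\beta.$$
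The constraints bound $y_t$ uniformly, so $\|F_t\|_{L_2}\lesssim1$.

The contact sets $\mathcal C_{t,1}=\{y_t=\psi_1-t\}$ and $\mathcal C_{t,2}=\{y_t=\psi_2+t\}$ are disjoint compact subsets of $\Omega$. If $v\in V$ is nonnegative near $\mathcal C_{t,1}$ and nonpositive near $\mathcal C_{t,2}$, then $y_t+sv\in K_t$ for small $s>0$. By the Riesz–Schwartz theorem there are finite measures $\mu_{t,i}\ge0$, supported in $\mathcal C_{t,i}$, such that
$$\mathcal A(y_t,v)-(f,v)=\beta\int v\,d\mu_t\quad\forall v\in V,\qquad\mu_t=\mu_{t,1}-\mu_{t,2}.\tag{3.1}$$
We write $|\mu_t|=\mu_{t,1}+\mu_{t,2}$.

### 3.1. Regularity of $y_t$

Let $G$ be the Green operator of $-\Delta$ on $\Omega$. We use the Maria–Frostman domination principle [1, Sect. 5.1]: if a finite-valued potential $G\lambda$ is bounded on $\operatorname{supp}\lambda$ by a nonnegative superharmonic function, then it is bounded by that function throughout $\Omega$.

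**Lemma 3.1.** *We have $\|u_t\|_{L_\infty}\lesssim1$, $u_t\in H^1_0(\Omega)$ and $|u_t|_{H^1}^2\lesssim1+|\mu_t|(\Omega)$. Moreover*
$$(\nabla u_t,\nabla v)=(F_t,v)+\int v\,d\mu_t\qquad\forall v\in H^1_0(\Omega)\cap C(\bar\Omega),\tag{3.2}$$
$$|(\nabla u_t,\nabla v)-(F_t,v)|\le\|v\|_{L_\infty}|\mu_t|(\operatorname{supp}v)\qquad\forall v\in H^1_0(\Omega)\cap L_\infty(\Omega).\tag{3.3}$$

*Proof.* Taking $v=G\phi$ with $\phi\in C_c^\infty(\Omega)$ in (3.1) shows that $u_t$ agrees almost everywhere with
$$U=GF_t+G\mu_{t,1}-G\mu_{t,2}.$$
Let $x\in\mathcal C_{t,1}$. Since $y_t\ge\psi_1-t$ with equality at $x$, (1.4) gives for small $r$
$$\frac1{2\pi}\int_{B(x,r)}\ln\frac r{|z-x|}\,U(z)\,dz=y_t(x)-\frac1{2\pi r}\int_{\partial B(x,r)}y_t\,ds\le\frac{Mr^2}2.\tag{3.4}$$
The kernel on the left has integral $r^2/4$, and $U$ is lower semicontinuous near $x$. Hence $U(x)\le2M$.

Put $k=2M+\|GF_t\|_{L_\infty}\lesssim1$. Then $G\mu_{t,1}\le k+G\mu_{t,2}$ on $\mathcal C_{t,1}$. In particular $G\mu_{t,1}$ is finite-valued, and by domination the inequality holds in $\Omega$. The same argument applies with the indices exchanged, so $|u_t|\le2k$.

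Each $G\mu_{t,i}$ is bounded on the support of $\mu_{t,i}$. It therefore has finite energy and belongs to $H^1_0(\Omega)$. Now (3.2) and (3.3) follow from (3.1) by mollification, and $v=u_t$ in (3.3) gives the bound for $|u_t|_{H^1}$. ∎

By Lemma 3.1 and Appendix A,
$$y_t=y_{t,R}+\sum_{\omega_\ell>\pi/2}\kappa_{t,\ell}S_\ell,\qquad|\kappa_{t,\ell}|\lesssim1,\qquad\|y_{t,R}\|_{H^3}^2\lesssim1+|\mu_t|(\Omega),\tag{3.5}$$
where the $S_\ell$ are fixed corner singular functions. In particular $y_t\in W^3_1(\Omega)$. The discretization error will be controlled by the measure
$$\nu_t=|\mu_t|+|D^3y_{t,R}|^2dx,\qquad\text{which satisfies}\quad\nu_t(\Omega)\lesssim1+|\mu_t|(\Omega).\tag{3.6}$$

### 3.2. Relation Between $\bar y$ and $y_t$

By Lemma 3.1 the functions $y_t$ are bounded in $V$. Any weak limit point as $t\to0$ belongs to $K$ and minimizes $\mathcal J$ there, by lower semicontinuity. Thus (1.5) has a unique solution, $\|\bar u\|_{L_\infty}\lesssim1$, and
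$$\Lambda(t):=\mathcal J(\bar y)-\mathcal J(y_t)\downarrow0\qquad\text{as }t\downarrow0.$$

**Lemma 3.2.** *For $0<t\le1$,*
$$\|\bar y-y_t\|_{H^2}^2+t|\mu_t|(\Omega)+\int(\bar y-\psi_1)\,d\mu_{t,1}+\int(\psi_2-\bar y)\,d\mu_{t,2}\lesssim\Lambda(t),\tag{3.7}$$
$$\Lambda(t)\le\beta\sum_{j\ge1}2^{-j}t\,|\mu_{2^{-j}t}|(\Omega).\tag{3.8}$$

*Proof.* By (3.1), every $z\in V$ satisfies
$$\mathcal J(z)-\mathcal J(y_t)=\tfrac12\mathcal A(z-y_t,z-y_t)+\beta\int(z-\psi_1+t)\,d\mu_{t,1}+\beta\int(\psi_2+t-z)\,d\mu_{t,2}.\tag{3.9}$$
The choice $z=\bar y$ gives (3.7). Using (3.9) with parameter $s$ and $z=y_{2s}$ gives $\Lambda(2s)-\Lambda(s)\le\beta s|\mu_s|(\Omega)$. Summing over $s=2^{-j}t$ gives (3.8). ∎

**Lemma 3.3.** *We have $\sup_t|\mu_t|(\Omega)<\infty$ in each of the following cases:*

(a) *$\delta>0$;*

(b) *$\psi_1$ is subharmonic, and some $z\in K$ satisfies $z<\psi_2$ on $\bar\Omega$.*

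*Proof.* In case (a), the bounds $\psi_1+\delta$ and $\psi_2-\delta$ satisfy (1.3). So there is $z\in V$ with $\psi_1+\delta/2\le z\le\psi_2-\delta/2$. Insert it in (3.9) and use $\mathcal J(y_t)\ge\min_V\mathcal J$.

In case (b), (3.9) bounds $\mu_{t,2}(\Omega)$ in the same way. Subharmonicity allows us to replace the right-hand side of (3.4) by $0$. Hence $G\mu_{t,1}\le G(\mu_{t,2}+|F_t|)$ on $\mathcal C_{t,1}$, and by domination in $\Omega$.

For large $n$ the function $\min(1,nG1)$ equals $1$ on $\mathcal C_{t,1}$. It is the potential $G\lambda$ of a measure $\lambda\ge0$. By the symmetry of $G$,
$$\mu_{t,1}(\Omega)=\int G\mu_{t,1}\,d\lambda\le\int G(\mu_{t,2}+|F_t|)\,d\lambda\le\mu_{t,2}(\Omega)+\|F_t\|_{L_1}.\qquad∎$$

### 3.3. A Harnack Inequality

**Lemma 3.4.** *Let $y\in V$ with $\|\Delta y\|_{L_\infty}\lesssim1$, and let $0\le t\le1$. Let $w$ be either $y-\psi_1+t$ or $\psi_2+t-y$, and suppose $w\ge0$. Let $x\in\Omega$ and $z\in\bar\Omega$ satisfy $|x-z|\le r\lesssim d(x)$. If $z\in\partial\Omega$ or $r\lesssim d(z)$, then*
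$$w(z)\lesssim w(x)+r^2.$$

*Proof.* It suffices to treat $w=y-\psi_1+t$. By (1.4) there is a quadratic polynomial $q\le\psi_1$ with $q(x)=\psi_1(x)$ and $D^2q=-MI$. The function $W=y-q+t$ satisfies $W\ge w\ge0$, $W(x)=w(x)$ and $|\Delta W|\lesssim1$.

If $r\lesssim d(z)$, then $d\gtrsim r$ on the segment $[x,z]$, by the convexity of $\Omega$. Harnack's inequality along a chain of boundedly many discs gives $W(z)\lesssim W(x)+r^2$.

If $z\in\partial\Omega$, choose a segment of length $\approx r$ that starts at $z$ and lies in one side of $\Omega$. On it, $W=t-q$ is a nonnegative quadratic with second derivative $M$. Hence $W\ge\frac13W(z)-Cr^2$ on its middle third.

Take a half disc in $\Omega$, of radius $\approx r$, whose diameter lies in this middle third. Let $z'$ be the midpoint of its axis of symmetry. The harmonic measure of the diameter at $z'$ is an absolute constant, so the maximum principle gives $W(z)\lesssim W(z')+r^2$. Since $d(z')\gtrsim r$ and $|z'-x|\lesssim r$, the first case applies to $z'$. ∎

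Take $y=y_t$, a contact point $x$, and a nearest boundary point $z$. Then $w(x)=0$ and $w(z)\ge\delta_b+t$, so
$$d(x)\gtrsim(\delta_b+t)^{1/2}\qquad\forall x\in\mathcal C_{t,1}\cup\mathcal C_{t,2}.\tag{3.10}$$

## 4. Preliminary Estimates

In this section we assume $\psi_1,\psi_2\in W^4_\infty(\Omega)$. We estimate $\nu_t$ in terms of the function $m_t$ from (2.3), which is known a priori.

**Lemma 4.1.** *We have $m_t\lesssim d^{-2}+(\Delta g)_+^2/g_t$ in $\Omega$.*

*Proof.* Fix $x\in\Omega$ and put
$$R=\min\big(d(x),\ g_t(x)^{1/4},\ (g_t(x)/(\Delta g(x))_+)^{1/2}\big).$$
Let $P$ be the cubic Taylor polynomial of $g_t$ at $x$. On $B(x,R)$ we have $|g_t-P|+R|\nabla(g_t-P)|\le C_0R^4$. The polynomial $P+C_0R^4$ is therefore nonnegative on this disc, and its mean value there is
$$g_t(x)+\tfrac18R^2\Delta g(x)+C_0R^4\lesssim g_t(x).$$
By the equivalence of norms on cubic polynomials, $|\nabla P|\lesssim g_t(x)/R$ on $B(x,R)$. The same bound then holds for $\nabla g_t$. It follows that $\rho_t(x)\gtrsim R$, and so $m_t(x)\lesssim\min(g_t(x)R^{-4},R^{-2})$. Inserting the three possible values of $R$, and using $1\lesssim d^{-2}$, proves the lemma. ∎

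Appendix B shows that
$$\int_\Omega\frac{(\Delta g)_+^2}{g_t}dx\lesssim(\delta+t)^{-1/2},\qquad\int_\Omega\frac{(\Delta g)_+}{g_t^{1/2}}dx\lesssim1+|\ln t|.\tag{4.1}$$
Since $|\{d<s\}|\lesssim s$, Lemma 4.1 and (4.1) imply
$$\int_{\{d>h^2/2\}}m_t^{1/2}dx\lesssim|\ln h|\qquad\text{for }t=h^4.\tag{4.2}$$

Put $\tilde F=F_t-\Delta^2\psi_1$, so that $\|\tilde F\|_{L_2}\lesssim1$. For a disc $B$, let $\theta B$ be the concentric disc with $\theta$ times the radius, and let
$$k(B)=\int_B(m_t+|\tilde F|)\,dx .$$

**Lemma 4.2.** *Let $x\in\Omega$, $r=\rho_t(x)$, $B=B(x,r/2)$ and $b=\inf_Bg_t$. Then*
$$|\mu_t|(\tfrac12B)\lesssim k(B).\tag{4.3}$$
*If $b\le r^2$, then*
$$|y_t|_{H^3(\frac18B)}^2\lesssim k(B).\tag{4.4}$$
*In all cases, and for every $s\in(0,1]$,*
$$|y_t|_{H^3(\frac18B)}^2\lesssim k(B)+|y_s|_{H^3(B)}^2+r^{-2}|y_t-y_s|_{H^2(B)}^2.\tag{4.5}$$

*Proof.* We have
$$k(B)\approx\min(br^{-2},1)+\|\tilde F\|_{L_1(B)}\gtrsim r^2 .$$
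The function $w=y_t-\psi_1+t$ satisfies $0\le w\le2b$ on $B$, $|\Delta w|\lesssim1$ and $\Delta^2w=\mu_t+\tilde F$. Put $\zeta=b/2-w$. Within $B$ we have $\zeta=b/2$ on $\mathcal C_{t,1}$ and $\zeta\le-b/2$ on $\mathcal C_{t,2}$.

Choose $\eta\in C_c^\infty(B)$ with $0\le\eta\le1$, $\eta=1$ on $\frac12B$ and $|D^j\eta|\lesssim r^{-j}$. Put $X=\|\eta^2\Delta w\|_{L_2}$ and $a=b/r$. Testing the equation for $w$ with $\eta^4\zeta$ gives
$$\frac b2|\mu_t|(\tfrac12B)\le\int\Delta w\,\Delta(\eta^4\zeta)\,dx-\int\tilde F\eta^4\zeta\,dx .$$
Since $\Delta\zeta=-\Delta w$, it follows that
$$b|\mu_t|(\tfrac12B)+X^2\lesssim X\big(r^{-1}\|\eta\nabla\zeta\|_{L_2}+a\big)+b\|\tilde F\|_{L_1(B)}.$$
Integration by parts gives
$$\|\eta\nabla\zeta\|_{L_2}^2=\int\eta^2\zeta\,\Delta w\,dx+\frac12\int\zeta^2\Delta(\eta^2)\,dx\lesssim r^2(aX+a^2).$$
Therefore, by Young's inequality,
$$b|\mu_t|(\tfrac12B)+X^2\lesssim Xa+b\|\tilde F\|_{L_1(B)}.$$

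We may either absorb $Xa$ at the cost of $a^2=b\cdot br^{-2}$, or use $X\lesssim r$ to get $Xa\lesssim b$. Taking the better of the two results gives
$$b|\mu_t|(\tfrac12B)+X^2\lesssim b\,k(B),$$
which proves (4.3). We also obtain $r^{-2}X^2\lesssim k(B)$. This follows from the last display if $b\le r^2$, and from $X\lesssim r$ otherwise.

Next let $\xi\in C_c^\infty(\frac12B)$ be a cutoff function equal to $1$ on $\frac14B$. Take $v=\xi^2\Delta w$ in (3.3). Since $\Delta w$ is bounded, we find
$$\|\nabla\Delta w\|_{L_2(\frac14B)}^2\lesssim|\mu_t|(\tfrac12B)+\|\tilde F\|_{L_1(B)}+r^{-2}X^2\lesssim k(B).\tag{4.6}$$
The same bound holds for $y_t$ in place of $w$, because $|\psi_1|^2_{H^3(B)}\lesssim r^2$.

Finally, interior regularity for the Laplacian gives
$$|z|_{H^3(\frac18B)}\lesssim\|\nabla\Delta z\|_{L_2(\frac14B)}+r^{-1}|z|_{H^2(\frac14B)},\qquad|w|_{H^2(\frac14B)}\lesssim X+b/r .$$
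The choice $z=w$ yields (4.4), since $b^2r^{-4}\le br^{-2}$ when $b\le r^2$. The choice $z=y_t-y_s$ yields (4.5). ∎

Take a maximal disjoint family of discs $B(x_j,r_j/64)$ with $r_j=\rho_t(x_j)$, and put $B_j=B(x_j,r_j/2)$. As $\rho_t$ is 1-Lipschitz, the discs $\frac18B_j$ cover $\Omega$ and the discs $B_j$ have bounded overlap.

**Lemma 4.3.** *For $0<t\le1$,*
$$|\mu_t|(\Omega)\lesssim(\delta_b+t)^{-1/2}+\int_\Omega\frac{(\Delta g)_+^2}{g_t}dx\lesssim(\delta+t)^{-1/2},\qquad\Lambda(t)\lesssim t(\delta+t)^{-1/2}.\tag{4.7}$$

*Proof.* Sum (4.3) over the discs $B_j$ that meet a contact set. By (3.10), these lie in $\{d\ge c(\delta_b+t)^{1/2}\}$. Lemma 4.1 and the estimate $\int_{\{d\ge s\}}d^{-2}dx\lesssim s^{-1}$ give the first inequality, and (4.1) gives the second. The last one follows from (3.8), because
$$2^{-j}t(\delta+2^{-j}t)^{-1/2}\le2^{-j/2}t(\delta+t)^{-1/2}.\qquad∎$$

The remaining two lemmas concern gap graded meshes, so $t=h^4$. Since $g_t\ge h^4$,
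$$\mathfrak h=h^2+h\max(\rho_tg_t^{-1/4},\rho_t^{1/2})\lesssim h^2+\rho_t.\tag{4.8}$$

**Lemma 4.4.** *For every $h\in(0,\frac12]$ there is a gap graded triangulation with $\#\mathcal T_h\lesssim h^{-2}|\ln h|$, whose minimum angle is bounded below independently of $h$ and $g$.*

*Proof.* We first note that
$$\mathfrak h(x')\lesssim\mathfrak h(x)+|x-x'|\qquad\forall x,x'\in\bar\Omega .$$
Indeed, if $|x-x'|<\rho_t(x)/2$, the two values of $\mathfrak h$ are comparable. Otherwise $\rho_t(x')\le3|x-x'|$ and (4.8) applies.

Start from a fixed triangulation with at least two triangles, suitably labeled for newest vertex bisection. Repeatedly mark and bisect the triangles that violate (2.4) or $h_T\le h\Phi(c_T)$, restoring conformity after each round. By [2], the number of triangles created is bounded by a constant times the total number marked.

Put $\tilde{\mathfrak h}=\min(\mathfrak h,h\Phi)$. By the first paragraph, and since $\Phi\lesssim\Phi(c_T)$ on $T$, every marked triangle satisfies $\tilde{\mathfrak h}\lesssim h_T$ throughout $T$. The areas of the successive triangles containing a given point decrease geometrically. Hence the number of marked triangles is
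$$\int_\Omega\sum_{T\ni x,\ T\text{ marked}}|T|^{-1}dx\lesssim\int_\Omega\tilde{\mathfrak h}^{-2}dx\lesssim h^{-2}\int_\Omega\Phi^{-2}dx+h^{-4}|\{d\le h^2\}|+h^{-2}\int_{\{d>h^2\}}m_t^{1/2}dx .$$
By (4.2) this is $O(h^{-2}|\ln h|)$. In particular, the process terminates. ∎

**Lemma 4.5.** *If $\mathcal T_h$ is gap graded and $t=h^4$, then $\sum_Th_T^2\nu_t(T)\lesssim h^2|\ln h|$.*

*Proof.* Let $h_j$ be the largest diameter of a triangle that meets $\frac18B_j$. Then $h_j\lesssim\mathfrak h(x_j)$, and it suffices to bound $\sum_jh_j^2\nu_t(\frac18B_j)$.

If $r_j\le h^2$, then $h_j\lesssim h^2$ by (4.8). By (3.6) and (4.7), these discs contribute at most $Ch^4\nu_t(\Omega)\lesssim h^2$.

From now on we sum only over the discs with $r_j>h^2$. For them $h_j^2\lesssim h^2m_t(x_j)^{-1/2}$, so (2.3) and (4.2) give
$$\sum_jh_j^2k(B_j)\lesssim h^2\int_{\{d>h^2/2\}}m_t^{1/2}dx+h^2\|\tilde F\|_{L_1}\lesssim h^2|\ln h|.\tag{4.9}$$
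We also have $h_j\lesssim r_j\le d(x_j)$. Hence (2.2) gives $h_j\lesssim h\Phi$ on $B_j$, and by (A.2)
$$\sum_jh_j^2|S_\ell|_{H^3(B_j)}^2\lesssim h^2 .$$
In view of (3.5), we may therefore replace $y_t$ and $y_s$ by $y_{t,R}$ and $y_{s,R}$ in the $H^3$ seminorms in (4.4) and (4.5), at a total cost of $O(h^2)$.

By Lemma 4.2 and (4.9), it only remains to estimate the last two terms of (4.5) on the discs with $\inf_{B_j}g_t>r_j^2$. On these discs $h_j^2\lesssim h^2r_j$. Sort them into $O(|\ln h|)$ groups with $r_j\approx2^{-i}$, where $i\ge0$ and $2^{-i}\ge h^2$. In the $i$th group take $s=4^{-i}\ge t$. By (3.5), (3.7) and (4.7),
$$|y_{s,R}|_{H^3(\Omega)}^2\lesssim s^{-1/2},\qquad|y_t-y_s|_{H^2(\Omega)}^2\lesssim\Lambda(t)+\Lambda(s)\lesssim s^{1/2}.$$
Each group thus contributes at most $Ch^2s^{1/2}(s^{-1/2}+s^{-1}s^{1/2})\lesssim h^2$. ∎

## 5. Convergence Analysis

We return to the general assumptions (1.3)–(1.4). Let $t\in(0,1]$ be such that $h_T\lesssim t^{1/2}$ for every triangle that touches $\partial\Omega$. The key estimate is
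$$\|\bar y-\bar y_h\|_h^2\lesssim\Theta_t:=h^{2\tau}+\Lambda(t)+\sum_Th_T^2\nu_t(T).\tag{5.1}$$
We deduce the main results from (5.1) and then prove it.

**Theorem 5.1.** *Assume (1.3)–(1.4), and let $\mathcal T_h$ satisfy (2.1) or (2.2). Then*
$$\|\bar y-\bar y_h\|_h\le C\big(h^\tau+\Lambda(h^2)^{1/2}\big),\tag{5.2}$$
*and the right-hand side tends to zero with $h$. Moreover $\|\bar y-\bar y_h\|_h\le C'h^\tau$, with $C'$ depending on the data but not on $h$, in each of the following cases:*

(a) *$\delta>0$;*

(b) *$\psi_1$ is subharmonic, and some $z\in K$ satisfies $z<\psi_2$ on $\bar\Omega$;*

(c) *$\psi_1,\psi_2\in W^4_\infty(\Omega)$, $\delta_b>0$, and $(\Delta g)_+^2/g$ is integrable on $\{g>0\}$.*

*Proof.* Take $t=h^2$ in (5.1). By (3.6) and (3.7),
$$\sum_Th_T^2\nu_t(T)\lesssim h^2+t|\mu_t|(\Omega)\lesssim h^2+\Lambda(h^2),$$
which proves (5.2).

In cases (a) and (b), the masses $|\mu_t|(\Omega)$ are bounded by Lemma 3.3. In case (c) they are bounded by the first inequality in (4.7), since $\Delta g=0$ almost everywhere on $\{g=0\}$. Then (3.8) gives $\Lambda(t)=O(t)$. ∎

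Case (b) contains the constraint $0\le y\le\psi_2$ with $\psi_2>0$ on $\bar\Omega$, by taking $z=0$. Case (c) contains the gaps $g=(\phi_+)^4$ with smooth $\phi$, so the two bounds may coincide on an open set.

**Theorem 5.2.** *Let $\psi_1,\psi_2\in W^4_\infty(\Omega)$ satisfy (1.3), and let $\mathcal T_h$ satisfy (2.1) or (2.2). Then, with $C$ independent of $h$ and of $\delta\ge0$,*
$$\|\bar y-\bar y_h\|_h\le C\Big(h^\tau+\frac h{(\delta+h^2)^{1/4}}\Big).\tag{5.3}$$
*In particular, the error is always $O(h^{\min(\tau,1/2)})$.*

*Proof.* Combine (5.2) and (4.7). ∎

**Theorem 5.3.** *Let $\psi_1,\psi_2\in W^4_\infty(\Omega)$ satisfy (1.3). On gap graded meshes,*
$$\|\bar y-\bar y_h\|_h\le Ch|\ln h|^{1/2}.$$
*On the meshes of Lemma 4.4, with $N=\#\mathcal T_h$,*
$$\|\bar y-\bar y_h\|_h\le CN^{-1/2}\ln N .$$
*The constants are independent of $h$ and of $\delta\ge0$.*

*Proof.* By (2.4), the triangles that touch $\partial\Omega$ have $h_T\le h^2$. So we may take $t=h^4$ in (5.1). We have $\tau=1$, and $\Lambda(t)\lesssim h^2$ by (4.7). Lemma 4.5 now gives the first estimate. The second follows from $h^{-2}\lesssim N\lesssim h^{-2}|\ln h|$. ∎

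The proof of (5.1) rests on the following lemma, in which $R_t^2=\sum_T|y_t|_{W^3_1(T)}^2$.

**Lemma 5.1.** *We have $R_t^2\lesssim\Theta_t$ and $\|y_t-\Pi_hy_t\|_h\lesssim R_t$. For all $v\in V_h$,*
$$\Big|\mathcal A_h(\Pi_hy_t,v)-(f,v)-\beta\int I_hv\,d\mu_t\Big|\lesssim(R_t+h^2)\|v\|_h.\tag{5.4}$$

*Proof.* The first claim follows from (3.5), (A.3) and the inequality $|y_{t,R}|_{W^3_1(T)}\lesssim h_T|y_{t,R}|_{H^3(T)}$. The second follows from (2.7).

Since $y_t\in W^3_1(\Omega)$, its Hessian has single-valued $L_1$ traces on the edges. On $\partial\Omega$ we have $\partial_n^2y_t=\Delta y_t=0$. Integration by parts on each triangle therefore gives $a_h(y_t,v)=(\nabla u_t,\nabla v)$. By (3.2),
$$\mathcal A_h(y_t,v)-(f,v)=\beta\int v\,d\mu_t .$$
Next, (2.7) and the inverse estimates
$$\|[\![\partial_nv]\!]\|_{L_\infty(e)}\lesssim|e|^{-1/2}\|[\![\partial_nv]\!]\|_{L_2(e)},\qquad\|D^2v\|_{L_2(\partial T)}\lesssim h_T^{-1/2}|v|_{H^2(T)}$$
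show that $|\mathcal A_h(y_t-\Pi_hy_t,v)|\lesssim R_t\|v\|_h$.

Finally, $\|\nabla(v-I_hv)\|_{L_\infty(T)}\lesssim|v|_{H^2(T)}$ because $v$ is quadratic on $T$. So (3.2) gives
$$\Big|\int(v-I_hv)\,d\mu_t\Big|\lesssim\sum_T\big(\|\nabla u_t\|_{L_1(T)}+h_T^2\|F_t\|_{L_2(T)}\big)|v|_{H^2(T)}\lesssim(R_t+h^2)\|v\|_h.\qquad∎$$

*Proof of (5.1).* Put $z_h=\Pi_h\bar y-\bar y_h$. By coercivity and (2.5),
$$\|z_h\|_h^2\lesssim\mathcal A_h(\Pi_h\bar y,z_h)-(f,z_h).$$
Write $\Pi_h\bar y=\Pi_h(\bar y-y_t)+\Pi_hy_t$. Then (2.6), (3.7) and Lemma 5.1 give
$$\mathcal A_h(\Pi_h\bar y,z_h)-(f,z_h)\le C\Theta_t^{1/2}\|z_h\|_h+\beta\int I_hz_h\,d\mu_t.\tag{5.5}$$

Let $x\in T\cap\mathcal C_{t,1}$. We claim that $h_T\lesssim d(x)$. If $T$ touches $\partial\Omega$, this follows from (3.10) and the choice of $t$. Otherwise it follows from the minimum angle condition. That condition also gives $h_T\lesssim d(p)$ for each vertex $p$ of $T$ that lies inside $\Omega$.

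We can therefore apply Lemma 3.4 to $w=\bar y-\psi_1$ and each vertex $p$ of $T$. Since $\bar y_h\in K_h$,
$$z_h(p)\le(\bar y-\psi_1)(p)\le C\big((\bar y-\psi_1)(x)+h_T^2\big).$$
The value $I_hz_h(x)$ is a convex combination of the values $z_h(p)$, so it obeys the same bound. In the same way,
$$-I_hz_h(x)\le C\big((\psi_2-\bar y)(x)+h_T^2\big)\qquad\text{for }x\in T\cap\mathcal C_{t,2}.$$
Integrating against $\mu_{t,1}$ and $\mu_{t,2}$ and using (3.7), we obtain
$$\int I_hz_h\,d\mu_t\le C\Big(\Lambda(t)+\sum_Th_T^2|\mu_t|(T)\Big)\le C\Theta_t .$$
With (5.5) and Young's inequality, this yields $\|z_h\|_h^2\lesssim\Theta_t$. Finally,
$$\|\bar y-\Pi_h\bar y\|_h\lesssim\|\bar y-y_t\|_{H^2}+\|y_t-\Pi_hy_t\|_h\lesssim\Theta_t^{1/2},$$
and (5.1) follows. ∎

As in [7], define the discrete control $\bar u_h\in V_h$ by $(\bar u_h,v)=(\nabla\bar y_h,\nabla v)$ for all $v\in V_h$.

**Corollary 5.1.** *Under the respective assumptions, the bounds in Theorems 5.1–5.3 also hold for*
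$$\|\bar y-\bar y_h\|_{H^1(\Omega)}+\|\bar y-\bar y_h\|_{L_\infty(\Omega)}+\|\bar u-\bar u_h\|_{L_2(\Omega)}.$$

*Proof.* On $V+V_h$ the first two norms are dominated by $\|\cdot\|_h$. This is a standard consequence of the Sobolev inequality and the enriching operator of [7, Sect. 3.2].

Let $Q_h$ be the $L_2$ projection onto $V_h$. As in [7, Theorem 5.3], integration by parts on each triangle gives
$$(Q_h\bar u-\bar u_h,v)=(\nabla(\bar y-\bar y_h),\nabla v)\lesssim\|\bar y-\bar y_h\|_h\|v\|_{L_2}\qquad\forall v\in V_h .$$
Comparing $\bar u$ with the Scott–Zhang interpolant [19] of $u_t$ gives
$$\|\bar u-Q_h\bar u\|_{L_2}^2\lesssim\|\bar u-u_t\|_{L_2}^2+\sum_Th_T^2|u_t|_{H^1(T)}^2\lesssim\Theta_t .$$
The last step uses (3.5), (3.7) and the smoothness of $\Delta S_\ell$. Hence $\|\bar u-\bar u_h\|_{L_2}^2\lesssim\Theta_t$. ∎

**Remark 5.1.** Theorem 5.1(a) contains [7, Theorem 5.1], although the bounds there belong only to $C^2(\Omega)\cap C(\bar\Omega)$. Indeed, if $\delta>0$, there are $c>0$ and a boundary strip in which $\psi_1\le-c$, $\psi_2\ge c$ and $|\bar y|\le c/2$. Blend $\psi_1$ and $\psi_2$ with the constants $-c$ and $c$ inside this strip. The new bounds belong to $C^2(\bar\Omega)$, and $\bar y$ is unchanged. By the $L_\infty$ estimate in Corollary 5.1, $\bar y_h$ is also unchanged for small $h$.

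## 6. An Example

Let $\Omega=(-\frac13,\frac23)^2$. For $h=2^{-j}$ with $j\ge6$, let $\mathcal T_h$ consist of the squares of side $h$ of the uniform grid on $\Omega$, each cut along a diagonal. Here $\tau=1$.

**Proposition 6.1.** *For each $\epsilon\in[0,\frac1{20}]$ there are $f$, $\psi_1$ and $\psi_2$, bounded in $L_\infty(\Omega)$ and $W^4_\infty(\Omega)$ respectively, uniformly in $\epsilon$, such that $\delta=\epsilon^2$ and*
$$\Big(\sum_T|\bar y-v|_{H^2(T)}^2\Big)^{1/2}\gtrsim\frac h{(\delta+h^2)^{1/4}}$$
*for every piecewise quadratic function $v$ on $\mathcal T_h$.*

*Proof.* Put $P(s)=s^2/2+\epsilon^2/6$ and
$$Y(s)=\begin{cases}s^3/(6\epsilon)+\epsilon s/2,&|s|<\epsilon,\\ \operatorname{sgn}(s)P(s),&|s|\ge\epsilon.\end{cases}$$
Then $Y\in W^2_{\infty,\rm loc}(\mathbb R)$, with $Y''=s/\epsilon$ for $|s|<\epsilon$ and $Y''=\operatorname{sgn}s$ elsewhere. Also $|Y|\le P$, because $Y$ is odd and $P-Y=(\epsilon-s)^3/(6\epsilon)$ for $|s|<\epsilon$.

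Choose $\chi\in C_c^\infty(-\frac14,\frac14)$ with $\chi\ge0$ and $\chi=1$ on $[-\frac18,\frac18]$. Choose a smooth $\xi\ge0$ that vanishes on $[-\frac14,\frac14]$ and equals $1$ at $-\frac13$ and $\frac23$. Define
$$\begin{aligned}y&=\chi(x_1)\chi(x_2)Y(x_2),\\ \psi_1&=-\chi(x_1)\chi(x_2)P(x_2)-(x_2+\epsilon)^2-\xi(x_1),\\ \psi_2&=\chi(x_1)\chi(x_2)P(x_2)+(x_2-\epsilon)^2+\xi(x_1).\end{aligned}$$
Then $y\in K$ and $\delta=\epsilon^2$. For $|x_1|\le\frac14$, we have $y=\psi_1$ on $x_2=-\epsilon$ and $y=\psi_2$ on $x_2=\epsilon$.

In the sense of distributions, $\Delta^2y=\chi(x_1)Y''''(x_2)+\phi$, where $\phi$ is bounded uniformly in $\epsilon$. Put $f=\beta\phi+\gamma y$. For $z\in K$, $v=z-y$ and $\epsilon>0$,
$$\mathcal A(y,v)-(f,v)=\frac\beta\epsilon\int\chi(x_1)\big(v(x_1,-\epsilon)-v(x_1,\epsilon)\big)dx_1\ge0 .$$
For $\epsilon=0$ the left-hand side equals $-2\beta\int\chi(x_1)\,\partial_2v(x_1,0)\,dx_1$. This vanishes, since $|v|\lesssim x_2^2$ for $|x_1|\le\frac14$. Thus $\bar y=y$ in all cases.

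On $[-\frac18,\frac18]^2$ we have $\partial_2^2\bar y=Y''(x_2)$, whereas the second derivatives of a piecewise quadratic are constant on each triangle. We count the triangles in this square.

Suppose $\epsilon>4h$. Then $\approx\epsilon h^{-2}$ triangles lie in $|x_2|<\epsilon$, and each contributes $\gtrsim h^4\epsilon^{-2}$ to the squared error.

Suppose $\epsilon\le4h$. The line $x_2=0$ crosses a row of the mesh at relative height $\frac13$ or $\frac23$. Each of the $\approx h^{-1}$ triangles in this row has two parts of area $\approx h^2$, one where $Y''\le0$ and one where $Y''\ge\frac1{24}$. So each contributes $\gtrsim h^2$.

In both cases the squared error is $\gtrsim h^2/(\epsilon+h)$. ∎

Thus (5.3) is attained, and no other piecewise quadratic method can do better on these meshes. For $\epsilon=0$ the error is of exact order $h^{1/2}\approx N^{-1/4}$, while Theorem 5.3 gives $O(N^{-1/2}\ln N)$ for the same problem on gap graded meshes.

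## 7. Concluding Remarks

The explicit rates in Theorems 5.2 and 5.3 use bounds in $W^4_\infty(\Omega)$, and we have not tried to minimize this requirement. For bounds that satisfy only (1.3)–(1.4), and outside the three cases of Theorem 5.1, we obtain convergence with the modulus (5.2).

We do not know whether the logarithm in Theorem 5.3 can be removed. Nonconvex polygons, three dimensional domains and higher order convergence in weaker norms are not treated here.

## Appendix A. Elliptic Regularity

At a corner with $\omega_\ell>\pi/2$, let $(r,\theta)$ be polar coordinates in which the two sides are $\theta=0$ and $\theta=\omega_\ell$. Put $\lambda=\pi/\omega_\ell\in(1,2)$ and
$$S_\ell=\chi_\ell(r)\,r^\lambda\sin\lambda\theta,$$
where $\chi_\ell$ is a smooth cutoff function that equals $1$ near $0$ and has small support. The function $\Delta S_\ell$ is smooth on $\bar\Omega$.

We claim that every $z\in V$ with $\Delta z\in H^1_0(\Omega)\cap L_\infty(\Omega)$ can be written as
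$$z=z_R+\sum_{\omega_\ell>\pi/2}\kappa_\ell S_\ell,\qquad\|z_R\|_{H^3}\lesssim\|\Delta z\|_{H^1},\qquad|\kappa_\ell|\lesssim\|\Delta z\|_{L_\infty}.\tag{A.1}$$
Away from right angles, the decomposition and the bound for $z_R$ are the classical result for the Dirichlet problem with $H^1$ data [17, Sect. 5.1]. At a right angle, extend $z$ by odd reflection across both sides. The Laplacian of the extension belongs to $H^1$ because $\Delta z$ has zero trace, and interior regularity applies.

To bound $\kappa_\ell$, note that $z_R\in C^{1,s}(\bar\Omega)$ for all $s<1$ and that $z_R$ vanishes on both sides at $p_\ell$. Hence $\nabla z_R(p_\ell)=0$ and $z_R=o(r^\lambda)$. The same local decomposition applies to $G1$ and shows that $G1\lesssim r^\lambda$ near $p_\ell$. By the maximum principle, $|z|\le\|\Delta z\|_{L_\infty}G1$. Dividing by $r^\lambda$ and letting $r\to0$ along the bisector completes the proof of (A.1).

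Since $|D^3S_\ell|\lesssim r^{\lambda-3}$ and $\alpha_\ell<\lambda-1$, we have $S_\ell\in W^3_1(\Omega)$ and
$$\|\Phi D^3S_\ell\|_{L_2}\approx\|r^{1-\alpha_\ell}D^3S_\ell\|_{L_2}\lesssim1.\tag{A.2}$$
The minimum angle condition gives $h_T\lesssim|c_T-p_\ell|$. So either of (2.1) and (2.2) implies $h_T\lesssim h^\tau|c_T-p_\ell|^{1-\alpha_\ell}$.

For the boundedly many triangles that contain $p_\ell$, it follows that
$$|S_\ell|_{W^3_1(T)}\lesssim h_T^{\lambda-1}\lesssim h_T^{\alpha_\ell}\lesssim h^\tau.$$
On the other triangles $r\approx|c_T-p_\ell|$, so $|S_\ell|_{W^3_1(T)}\lesssim h^\tau\|r^{1-\alpha_\ell}D^3S_\ell\|_{L_2(T)}$. Therefore
$$\sum_T|S_\ell|_{W^3_1(T)}^2\lesssim h^{2\tau}.\tag{A.3}$$

## Appendix B. Two Integrals of the Gap

We prove (4.1). Since $(\Delta g)_+\le(\partial_1^2g)_++(\partial_2^2g)_+$, Fubini's theorem reduces the problem to one dimension. Let $\phi$ be the restriction of $g_t$ to a chord $I$ of $\Omega$ parallel to an axis. Then $\|\phi\|_{W^4_\infty(I)}\lesssim1$ and $\phi\ge\epsilon^2$, where $\epsilon^2=\delta+t$.

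Let $n(s)$ be the number of components of $\{\phi''>s\}$. We first show that
$$\int_0^\infty n(s)s^{-1/2}ds\lesssim1.\tag{B.1}$$
This expresses the bounded variation of $\sqrt{(\phi'')_+}$, and estimates of this type go back to [13].

Put $k=\phi''$. We have $n(s)=0$ for $s\ge\sup k$. By Sard's theorem, for almost every $s$ the number $n(s)$ is at most one plus the number of components $(a,b)$ of $\{k'\ne0\}$ on which $k$ takes the value $s$. Each such component contributes at most $2|k(b)-k(a)|^{1/2}$ to the integral in (B.1).

If $(a,b)=I$, this contribution is bounded. Otherwise $k'$ vanishes at an endpoint, so $|k(b)-k(a)|\lesssim(b-a)^2$. Summing the lengths $b-a$ proves (B.1).

Now let $J$ be a component of $\{\phi''>s\}$, where $s>0$, and let $x_0$ minimize $\phi$ over $\bar J$. Then $\phi(x)\ge\epsilon^2+\frac s2(x-x_0)^2$ on $J$. Hence
$$\int_J\phi^{-1}dx\lesssim\epsilon^{-1}s^{-1/2},\qquad\int_J\phi^{-1/2}dx\lesssim(1+|\ln t|)\,s^{-1/2}.$$
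By the layer cake formula and (B.1), and because $s\lesssim1$ whenever $n(s)\neq0$,
$$\int_I\frac{(\phi'')_+^2}\phi dx\lesssim\frac1\epsilon\int_0^\infty n(s)s^{1/2}ds\lesssim\frac1\epsilon,\qquad\int_I\frac{(\phi'')_+}{\phi^{1/2}}dx\lesssim1+|\ln t|.$$
Integration over the chords gives (4.1).
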